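# A Sharp Learning Rate Threshold for the Cross-Worker Norm Test in Local Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive batch sizes for Local SGD have been analyzed under an exact norm test. The test that is implemented is different: once per round, it compares the spread of the workers' gradients with their average, although these gradients are evaluated at different points. We determine when this test works. With $M$ workers, $H$ local steps and a fixed tolerance, the largest safe learning rate on $L$-smooth convex objectives is of order $1/(L\sqrt{M\min\{M,H\}})$. Below this threshold, the method converges at rate $O(1/K)$ in $K$ rounds, and linearly under strong convexity. Above it, the test can mistake noise-induced drift for signal. The batch size then stays fixed and the method stalls for arbitrarily many rounds, even at condition number 3. The proof rests on a logarithm-free bound for the gradient norm of the last iterate of SGD.

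## 1 Introduction

In Local SGD, each of $M$ workers takes $H$ gradient steps before the models are averaged. Lau et al. (2024) combined this method with the norm test of Byrd et al. (2012), which enlarges the batch when the gradient noise exceeds a fraction $\eta$ of the gradient. Their theorems assume an exact test that holds on every worker at every step. Their experiments use a cheaper rule that needs no per-sample gradients. At the end of each round, it compares the sample variance of the $M$ workers' gradients with the squared norm of their average. We call this rule the *cross-worker norm test*.

The guarantees for the exact test do not cover this rule. It sees only $M$ random vectors, inspects one step in $H$, and tolerates about $M$ times more variance on each worker. Moreover, it compares gradients at $M$ different points. As noise drives the workers apart, their gradients can acquire a common component, which the test counts as signal. This leads to the question studied here:

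> *At which learning rates does the cross-worker norm test make Local SGD converge?*

For convex objectives, the answer is governed by

$$
\alpha^\star:=\frac{1}{L\sqrt{\omega\min\{\omega,H\}}},\qquad \omega:=\max\{1,M\eta^2\}. \tag{1}
$$

**Contributions.** (i) We prove that the implemented method converges on convex and strongly convex objectives when $\alpha\lesssim\alpha^\star$, and we give a nonconvex counterpart. To our knowledge, these are the first guarantees for this method. They hold for every $M\ge2$ and $\eta\in(0,1)$. (ii) We prove that the method can stall when $\alpha\gtrsim\alpha^\star$. The threshold is therefore sharp up to constants, and it determines the worst-case number of communication rounds. (iii) We show that the last iterate of SGD on a smooth convex objective satisfies $\mathbb E\|\nabla F(X_n)\|^2=O(D^2/(\alpha n)^2+\alpha Lv)$, where $D$ is the initial distance to a minimizer and $v$ bounds the noise variance. A logarithm in the second term would leave a gap between (i) and (ii).

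## 2 Related Work

**Adaptive batch size strategies.** The analyses of Byrd et al. (2012) and Bollapragada et al. (2018) assume exact tests. So do those for local methods by Lau et al. (2024), who take $\alpha\le1/(10L(HM+\eta^2))$, and by Kutuzov et al. (2025). Estimating gradient noise across workers goes back at least to McCandlish et al. (2018). Ostroukhov et al. (2024) show that sampled and exact tests can disagree, and they protect against this with adaptive learning rates.

The work closest to our upper bounds is Jastrzębski (2026). It proves convergence for a single-worker rule that sets the next variance tolerance from the last observed gradient. Its Lyapunov function includes that tolerance, and ours has the same form. Local drift, which causes the threshold (1), does not arise there.

**Local gradient methods.** We use the averaged-iterate technique of Stich (2019) and Khaled et al. (2020), and the comparison with a single worker from Woodworth et al. (2020). Woodworth et al. (2020) and Glasgow et al. (2022) derive lower bounds from the bias that noise induces in local iterates. Our counterexample builds on this effect. Their bounds concern a fixed noise level, and the bias disappears if the batch grows. We show that the bias can itself keep the batch from growing.

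**Last iterates of SGD.** For smooth convex problems and constant learning rates, the function-value bounds of Liu and Zhou (2024), Attia et al. (2025) and Garrigos et al. (2025) carry logarithmic factors. Under bounded variance, this route gives $\mathbb E\|\nabla F(X_n)\|^2=O(LD^2/(\alpha n)+\alpha Lv\log n)$. Tamizholi et al. (2026) bound the last gradient norm through nonexpansive stochastic approximation. Our argument also uses the gradient structure, through a discrete form of the regularization inequality for gradient flows (Brézis, 1973; Ambrosio et al., 2008).

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $t_+:=\max\{t,0\}$. For vectors $z^1,\dots,z^M$, let

$$
\bar z:=\frac1M\sum_{m=1}^M z^m,\qquad S(z)^2:=\frac1{M-1}\sum_{m=1}^M\|z^m-\bar z\|^2 .
$$

The function $S$ is a seminorm. For $M\ge2$, it satisfies $S(z)^2\le\frac2M\sum_m\|z^m-p\|^2$ for every $p$.

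### 3.1 Problem Formulation

We minimize $F(x)=\mathbb E_\xi[f(x;\xi)]$ over $\mathbb R^d$. All $M\ge2$ workers draw independent samples, with replacement, from the same distribution. Each loss $f(\cdot;\xi)$ is continuously differentiable, and the noise $\zeta(x;\xi):=\nabla f(x;\xi)-\nabla F(x)$ has mean zero.

### 3.2 Local Stochastic Gradient Method

Round $k$ starts from a common point $x_k$ and a local batch size $b_k$. Let $g^m_{k,h}$ be the average of $b_k$ fresh sample gradients at $x^m_{k,h}$. With a constant learning rate $\alpha$, the updates are

$$
x^m_{k,0}=x_k,\qquad x^m_{k,h+1}=x^m_{k,h}-\alpha g^m_{k,h}\quad(0\le h<H),\qquad x_{k+1}=\bar x_{k,H}. \tag{2}
$$

After $K$ rounds, the output $x_{\rm out}$ is drawn uniformly from the $x^m_{k,h}$ with $k<K$ and $h<H$.

## 4 The Cross-Worker Norm Test

### 4.1 The Implemented Rule

The test uses the gradients $g_k^m:=g^m_{k,J}$ at the end of the round. These may be the last gradients used in (2), so that $J=H-1$, or fresh gradients at the final local iterates, so that $J=H$. Our results cover both choices, with $J\ge1$. Algorithm A.2 of Lau et al. (2024) sets

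$$
T_k:=\frac{S(g_k)^2}{M\eta^2\|\bar g_k\|^2},\qquad b_{k+1}=\max\{b_k,\lceil b_kT_k\rceil\}. \tag{3}
$$

We read $0/0$ as $0$ and double the batch if $T_k=\infty$. The test *passes* if $T_k\le1$. We use only two properties of (3): $b_{k+1}=b_k$ if the test passes, and $b_{k+1}\ge\min\{2,T_k\}b_k$ otherwise. The results thus also cover the *capped* rule, which truncates $b_{k+1}$ at $2b_k$.

### 4.2 What the Test Measures

Expanding the squares gives

$$
\|\bar g_k\|^2-\frac{S(g_k)^2}{M}=\frac1{M(M-1)}\sum_{m\ne m'}\langle g_k^m,g_k^{m'}\rangle .
$$

Let $\mathbb E_k$ denote expectation given the history before round $k$. The workers are conditionally independent and identically distributed, so the right-hand side has conditional mean $\|\mathbb E_k\nabla F(x^1_{k,J})\|^2$. The signal measured by the test is therefore the mean gradient after $J$ noisy steps. If $F$ is not quadratic, this can be nonzero even when $x_k$ is a minimizer.

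## 5 Convergence Analysis

We work under the following assumptions.

**Assumption 1 ($L$-Lipschitz smoothness).** The gradient $\nabla F$ is $L$-Lipschitz, and $F$ attains its minimum $F^\star$ at a point $x^\star$.

**Assumption 2 ($\mu$-strong convexity).** The function $F-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$.

**Assumption 3 (Comparable noise).** There are $\sigma>0$ and $\kappa\ge1$ such that $\mathbb E\|\zeta(x;\xi)\|^2\ge\sigma^2$ and $\mathbb E\|\zeta(x;\xi)\|^4\le\kappa^2\sigma^4$ for all $x$.

Assumption 3 keeps the variance in $[\sigma^2,\kappa\sigma^2]$, which relates the noise at the tested step to the noise at the other steps. It holds for all nonzero additive noise with a finite fourth moment, and it excludes interpolation. Kutuzov et al. (2025) also assume a two-sided variance bound. The algorithm does not use $\sigma$. Put

$$
\gamma:=\frac{(1-\eta^2)^3}{768\kappa^2},\qquad c:=\frac{\gamma}{104\kappa}.
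$$

Theorems 1–4 concern the method (2)–(3). All proofs are in Appendix B.

**Theorem 1 (Strongly convex; $\mu>0$).** *Under Assumptions 1–3 with $\mu>0$, every $\alpha\le c\alpha^\star$ gives*

$$
\mathbb E\|x_K-x^\star\|^2\le e^{-K\min\{\mu\alpha H,\ \gamma/4\}}\left(\|x_0-x^\star\|^2+\frac{\alpha H\sigma^2}{8L\omega b_0}\right).
$$

**Theorem 2 (Convex; $\mu=0$).** *Under Assumptions 1–3 with $\mu=0$, every $\alpha\le c\alpha^\star$ gives*

$$
\mathbb E[F(x_{\rm out})]-F^\star\le\frac{2\|x_0-x^\star\|^2}{\alpha HK}+\frac{\sigma^2}{4L\omega b_0K}.
$$

**Theorem 3 (Nonconvex).** *Under Assumptions 1 and 3, every $\alpha\le c/(L\sqrt{H\max\{\omega,H\}})$ gives*

$$
\mathbb E\|\nabla F(x_{\rm out})\|^2\le\frac{8(F(x_0)-F^\star)}{\alpha HK}+\frac{\sigma^2}{4\omega b_0K}.
$$

When $\omega\ge H$, the condition in Theorem 3 is again $\alpha\le c\alpha^\star$. The next result shows that this condition cannot be relaxed by more than a constant factor.

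**Theorem 4 (Stalling).** *There is an absolute constant $C$ with the following property. Suppose that $C\alpha^\star\le\alpha\le1/L$, and fix $b_0\ge1$. For every $K$ and $\delta\in(0,1)$, there is a finite-sum problem satisfying Assumptions 1–3, with $\kappa=6$ and condition number at most 3, on which with probability at least $1-\delta$,*

$$
b_k=b_0\quad\text{and}\quad\|x^m_{k,h}-x^\star\|\ge\|x_0-x^\star\|>0\qquad\text{for all }k<K,\ h\le H,\ m\le M .
$$

*The quantities $\mu>0$, $\sigma$ and $\|x_0-x^\star\|$ do not depend on $K$ or $\delta$, although the dimension does. If $H\le\omega/C^2$, each loss can be taken to be $F$ plus a linear function.*

The stall is caused by the test. By (B.3), any prescribed schedule with $\sum_k1/b_k<\infty$ converges on the same problems for all $\alpha\le1/(2L)$.

**Corollary 1 (Communication complexity).** *Fix $\kappa\ge6$. Consider the convex problems, in all dimensions, that satisfy Assumptions 1 and 3 with $\|x_0-x^\star\|\le D$ and $\sigma^2\le\omega b_0LD^2/(\alpha^\star H)$. Let $K(\varepsilon)$ be the least $K$ for which some $\alpha\le1/L$ guarantees $\mathbb E[F(x_{\rm out})]-F^\star\le\varepsilon$ on all of them. For all sufficiently small $\varepsilon$,*

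$$
K(\varepsilon)=\Theta\left(\frac{LD^2}{\varepsilon}\min\left\{\frac\omega H,\sqrt{\frac\omega H}\right\}\right),
$$

*with constants depending only on $\kappa$ and an upper bound on $1/(1-\eta)$.*

To prove Theorems 1 and 2, we must bound the gradient that noise can create by the end of a round, uniformly in $H$. The following result does this.

**Theorem 5 (Last-iterate gradient norm).** *Let $F$ be convex and $L$-smooth, and let $\alpha\le1/L$. Let $X_{i+1}=X_i-\alpha(\nabla F(X_i)+\zeta_i)$ with $X_0$ fixed, where the $\zeta_i$ are martingale differences with conditional second moments at most $v$. Then, for all $n\ge1$ and $y\in\mathbb R^d$,*

$$
\mathbb E\|\nabla F(X_n)\|^2\le2\|\nabla F(y)\|^2+\frac{8\|X_0-y\|^2}{\alpha^2n^2}+52\,\alpha L\min\{1,\alpha Ln\}\,v .
$$

The choice $y=x^\star$ gives the bound announced in the introduction. Its noise term has the right order: for $F(x)=Lx^2/2$ with additive noise of variance $v$, the left-hand side tends to $\alpha Lv/(2-\alpha L)$.

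Finally, with bounded noise, the test is unlikely to enlarge a batch that is already large enough.

**Proposition 1 (Batch sizes).** *In the setting of Theorem 3, suppose that $M\eta^2\ge1$ and $\|\zeta(x;\xi)\|\le G$ always. Let $\Lambda:=32G^2\log(6KM/\delta)/\omega$. With probability at least $1-\delta$, the test passes in every round $k<K$ with $b_k\|\nabla F(x_k)\|^2\ge\Lambda$. On this event, the capped rule keeps $b_k\le\max\{b_0,2\Lambda/\varepsilon^2\}$ during these $K$ rounds until $\|\nabla F(x_k)\|$ first falls below $\varepsilon$.*

**Remark 1 (Choice of $\eta$).** The threshold depends on $M$ and $\eta$ only through $M\eta^2$. Adding workers at a fixed tolerance therefore forces a smaller learning rate and more communication in the worst case. Choosing $\eta^2=1/M$ gives $\alpha^\star=1/L$ for all $M$ and $H$, at the price of a stricter test.

## 6 Concluding Remarks

We have located, up to constants, the learning rate at which the cross-worker norm test stops working on convex objectives. The constants are far from optimized, so the results describe a scaling in $M$, $H$ and $\eta$ and do not predict the outcome of a particular training run. Two questions are not settled here. When $H\gg\omega$, our counterexample uses noise whose direction depends on the iterate, and additive noise may allow larger learning rates. In the same regime, we do not claim that Theorem 3 is sharp.

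# Appendix

## A Main Algorithm

Given $x_0$, $b_0$, $\alpha$ and $\eta$, repeat for $k=0,\dots,K-1$:

1. Each worker starts at $x_k$ and takes $H$ SGD steps with batch size $b_k$.
2. Each worker reports its gradient $g^m_{k,J}$, drawing one more batch if $J=H$.
3. The models are averaged to give $x_{k+1}$, and $b_{k+1}$ is set by (3).

## B Proofs of Main Text

**Notation.** Let $\Phi(x):=x-\alpha\nabla F(x)$ and $s_k^2:=\sigma^2/b_k$. Let $\zeta$ be the noise of a batch of size $b_k$ at a given point. Assumption 3 gives

$$
s_k^2\le\mathbb E\|\zeta\|^2\le\kappa s_k^2,\qquad\mathbb E\|\zeta\|^4\le3\kappa^2s_k^4. \tag{B.1}
$$

The last bound holds because a sum of $b$ independent sample noises has fourth moment at most $(b+3b(b-1))\kappa^2\sigma^4$.

We use four standard facts. Under Assumption 1, $\|\nabla F\|^2\le2L(F-F^\star)$ and $\Phi$ is $(1+\alpha L)$-Lipschitz. If $F$ is convex and $L$-smooth and $\alpha\le1/L$, then $\Phi$ is nonexpansive and

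$$
F(x)\ge F(y)+\langle\nabla F(y),x-y\rangle+\tfrac\alpha2\|\nabla F(x)-\nabla F(y)\|^2. \tag{B.2}
$$

### B.1 Technical Lemmas

The first lemma says that the test reduces the noise unless the gradients at the tested points are large.

**Lemma B.1.** *Under Assumption 3,*

$$
\mathbb E_k[s_{k+1}^2]\le(1-\gamma)s_k^2+\omega\,\mathbb E_k\|\nabla F(x^1_{k,J})\|^2 .
$$

*Proof.* Condition on everything before the tested batches are drawn. Write $s=s_k$, $\zeta^m=g_k^m-\nabla F(x^m_{k,J})$ and

$$
Q=\frac1M\sum_m\|\nabla F(x^m_{k,J})\|^2,\qquad v=\frac1M\sum_m\mathbb E\|\zeta^m\|^2\ge s^2,\qquad Z=S(\zeta)^2 .
$$

The $\zeta^m$ are independent and centered, so $\mathbb EZ=M\,\mathbb E\|\bar\zeta\|^2=v$. By (B.1), $\mathbb EZ^2\le12\kappa^2s^4$.

Let $\beta=(1-\eta^2)/2$, $\lambda=1+\beta/7$ and $\lambda'=\lambda/(\lambda-1)\le8/\beta$. Then $\lambda^2\le2$ and $\lambda^3\eta^2\le(1+\beta)(1-2\beta)\le1-\beta$. On the event $T_k\le\lambda$, two applications of $(a+b)^2\le\lambda a^2+\lambda'b^2$ give

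$$
Z\le\lambda S(g_k)^2+2\lambda'Q\le\lambda^2M\eta^2\left(\lambda\|\bar\zeta\|^2+\lambda'Q\right)+2\lambda'Q\le(1-\beta)M\|\bar\zeta\|^2+4\lambda'\omega Q .
$$

Let $p=\mathbb P(T_k>\lambda)$. By the Cauchy–Schwarz inequality,

$$
\mathbb E[Z\mathbf 1_{T_k>\lambda}]\le\sqrt{12\kappa^2s^4p}\le\frac{\beta s^2}2+\frac{6\kappa^2s^2p}\beta .
$$

Adding the two contributions to $\mathbb EZ=v$ and using $v\ge s^2$ yields $\beta s^2/2\le4\lambda'\omega Q+6\kappa^2s^2p/\beta$. Hence

$$
\frac{ps^2}{\lambda'}\ge\frac{\beta^2s^2}{12\kappa^2\lambda'}-\omega Q\ge\gamma s^2-\omega Q .
$$

The batch size never decreases, and it grows by a factor of at least $\lambda$ when $T_k>\lambda$. Thus $\mathbb E s_{k+1}^2\le s^2-ps^2/\lambda'$. Taking $\mathbb E_k$ and using the symmetry of the workers finishes the proof. ∎

**Lemma B.2.** *Let $(X_i)$ follow the recursion of Theorem 5, with $F$ not necessarily convex. If $\Phi$ is $\ell$-Lipschitz, then*

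$$
\mathbb E\|X_{i+\tau}-\Phi^\tau(X_i)\|^2\le\alpha^2v\sum_{j=0}^{\tau-1}\ell^{2j}.
$$

*Proof.* Call the left-hand side $d_\tau$. Then $d_0=0$, and the martingale property gives $d_{\tau+1}\le\ell^2d_\tau+\alpha^2v$. ∎

**Lemma B.3 (Discrete Brézis inequality).** *If $F$ is convex and $L$-smooth and $\alpha\le1/L$, then for all $z,y$ and $n\ge1$,*

$$
\|\nabla F(\Phi^n(z))\|^2\le\|\nabla F(y)\|^2+\frac{\|z-y\|^2}{\alpha^2n^2}.
$$

*Proof.* Let $z_i=\Phi^i(z)$ and $G_i=\nabla F(z_i)$. Since $\Phi$ is nonexpansive, $\|G_i\|$ is nonincreasing. By (B.2),

$$
F(z_i)-F(z_{i+1})\ge\tfrac\alpha2\left(\|G_i\|^2+\|G_{i+1}\|^2\right).
$$

In particular, $F(z_{i+1})\ge F(z_n)+\alpha(n-1-i)\|G_n\|^2$ for $i<n$. Convexity and these two inequalities give

$$
\begin{aligned}
\|z_{i+1}-y\|^2-\|z_i-y\|^2&\le-2\alpha(F(z_i)-F(y))+\alpha^2\|G_i\|^2\\
&\le-2\alpha(F(z_{i+1})-F(y))-\alpha^2\|G_{i+1}\|^2\\
&\le-2\alpha(F(z_n)-F(y))-\alpha^2(2n-2i-1)\|G_n\|^2 .
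\end{aligned}
$$

Summing over $i<n$ and using convexity at $y$, we obtain

$$
\alpha^2n^2\|G_n\|^2\le\|z-y\|^2-\|z_n-y\|^2-2\alpha n\langle\nabla F(y),z_n-y\rangle\le\|z-y\|^2+\alpha^2n^2\|\nabla F(y)\|^2 .\qquad∎
$$

### B.2 Proof of Theorem 5

We divide the run into blocks whose lengths halve, and compare each block with its noiseless version. The coefficient of $\|\nabla F(y)\|^2$ in Lemma B.3 is exactly one, so the errors from the blocks add without being amplified.

Set $n_0=n$ and $n_{j+1}=\lfloor n_j/2\rfloor$ until the first index $p$ with $n_p\le2/(\alpha L)$, and then set $n_{p+1}=0$. Since $\alpha L\le1$, we have $n_p\ge1$. For $0\le j\le p$, define

$$
\tau_j=n_j-n_{j+1}\ge n_j/2,\qquad Y_j=\Phi^{\tau_j}(X_{n-n_j}).
$$

Lemma B.2 gives $\mathbb E\|X_{n-n_{j+1}}-Y_j\|^2\le\tau_j\alpha^2v$. For $1\le j\le p$, apply Lemma B.3 pathwise with starting point $X_{n-n_j}$ and comparison point $Y_{j-1}$. As $\tau_{j-1}\le n_j+1\le2n_j$,

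$$
\mathbb E\|\nabla F(Y_j)\|^2-\mathbb E\|\nabla F(Y_{j-1})\|^2\le\frac{\tau_{j-1}v}{\tau_j^2}\le\frac{8v}{n_j}.
$$

If $p\ge1$, then $\alpha Ln>2$ and $n_p\ge n_{p-1}/3>2/(3\alpha L)$. These increments then sum to at most $16v/n_p\le24\alpha Lv$. With $\theta_n=\alpha L\min\{1,\alpha Ln\}$, it follows for every $p\ge0$ that

$$
\mathbb E\|\nabla F(Y_p)\|^2\le\|\nabla F(Y_0)\|^2+24\theta_nv .
$$

Since $n_p\le\min\{n,2/(\alpha L)\}$, smoothness gives

$$
\mathbb E\|\nabla F(X_n)\|^2\le2\,\mathbb E\|\nabla F(Y_p)\|^2+2L^2n_p\alpha^2v\le2\|\nabla F(Y_0)\|^2+52\theta_nv .
$$

Finally, Lemma B.3 with $\tau_0\ge n/2$ bounds $\|\nabla F(Y_0)\|^2$ by $\|\nabla F(y)\|^2+4\|X_0-y\|^2/(\alpha n)^2$. ∎

### B.3 Proofs of Theorems 1–3

Fix a round $k$ and drop its index from the local iterates. Put $v=\kappa s_k^2$ and $V_h=\frac1M\sum_m\mathbb E_k\|x_h^m-\bar x_h\|^2$. The mean minimizes the average squared distance, so $V_h\le\mathbb E_k\|x_h^1-\Phi^h(x_k)\|^2$.

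*Proof of Theorems 1 and 2.* Let $e_h=\mathbb E_kF(x_h^1)-F^\star$, and define

$$
W=\sum_{h<H}(1-\mu\alpha)^{H-1-h}\le H,\qquad\bar e_k=\frac1W\sum_{h<H}(1-\mu\alpha)^{H-1-h}e_h .
$$

We bound the progress of the round in two ways. First, since $\alpha\le1/(2L)$, each worker satisfies

$$
\mathbb E_k\|x^m_{h+1}-x^\star\|^2\le(1-\mu\alpha)\mathbb E_k\|x_h^m-x^\star\|^2-\alpha e_h+\alpha^2v,
$$

and averaging at the end of the round does not increase the mean squared distance to $x^\star$.

Second, expand $\|\bar x_{h+1}-x^\star\|^2$ and write

$$
\langle\nabla F(x_h^m),\bar x_h-x^\star\rangle=\langle\nabla F(x_h^m),x_h^m-x^\star\rangle-\langle\nabla F(x_h^m),x_h^m-\bar x_h\rangle .
$$

After averaging over $m$ and taking $\mathbb E_k$, the first inner product on the right is at least $e_h+\frac\mu2\mathbb E_k\|\bar x_h-x^\star\|^2$. The second is at most $LV_h$, because subtracting $\nabla F(\bar x_h)$ from each gradient leaves its average unchanged. Therefore

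$$
\mathbb E_k\|\bar x_{h+1}-x^\star\|^2\le(1-\mu\alpha)\mathbb E_k\|\bar x_h-x^\star\|^2-\alpha e_h+2\alpha LV_h+\frac{\alpha^2v}M .
$$

Lemma B.2 gives $V_h\le H\alpha^2v$. Unrolling the better of the two recursions yields

$$
\mathbb E_k\|x_{k+1}-x^\star\|^2\le(1-\mu\alpha)^H\|x_k-x^\star\|^2-\alpha W\bar e_k+\alpha^2W\rho\kappa s_k^2, \tag{B.3}
$$

where $\rho=\min\{1,1/M+2\alpha LH\}$.

Let $\theta=\alpha L\min\{1,\alpha LH\}$. The condition $\alpha\le c\alpha^\star$ implies

$$
\omega\theta\le c,\qquad\omega\alpha L\rho\le3c. \tag{B.4}
$$

Indeed, if $\omega\le H$, then $\omega\alpha L\le c$. If $\omega>H$, use $\omega\alpha^2L^2H\le c^2$, $\alpha L\le c$ and $\omega\le M$.

For $h<J$, apply Theorem 5 conditionally on the run up to step $h$, with $y=X_0=x_h^1$. This gives

$$
\mathbb E_k\|\nabla F(x_J^1)\|^2\le4Le_h+52\theta\kappa s_k^2 .
$$

The same bound is immediate for $h=J$. Average it over $h<H$ with the weights that define $\bar e_k$. Lemma B.1, (B.4) and $52\kappa c=\gamma/2$ then give

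$$
\mathbb E_k[s_{k+1}^2]\le(1-\gamma/2)s_k^2+4L\omega\bar e_k. \tag{B.5}
$$

Set $B=\alpha W/(8L\omega)$ and $\Psi_k=\|x_k-x^\star\|^2+Bs_k^2$. By (B.4) and $3c\le\gamma/(32\kappa)$, we have $\alpha^2W\rho\kappa\le B\gamma/4$. Adding $B$ times (B.5) to (B.3), we get

$$
\mathbb E_k\Psi_{k+1}\le\max\{(1-\mu\alpha)^H,1-\gamma/4\}\Psi_k-\tfrac12\alpha W\bar e_k .
$$

Dropping the last term and iterating proves Theorem 1. If $\mu=0$, then $W=H$, and summing over $k$ gives $\frac1K\sum_{k<K}\mathbb E\bar e_k\le2\Psi_0/(\alpha HK)$. This is Theorem 2. ∎

*Proof of Theorem 3.* The learning rate satisfies $\alpha LH\le c$ and $\omega\alpha^2L^2H\le c^2$, so $(1+\alpha L)^{2H}\le2$. Let $q_h=\mathbb E_k\|\nabla F(x_h^1)\|^2$ and $\bar q_k=\frac1H\sum_{h<H}q_h$. Lemma B.2 and the bound $\|\nabla F(\Phi(x))\|\le(1+\alpha L)\|\nabla F(x)\|$ give, for $h<H$,

$$
V_h\le2H\alpha^2v,\qquad q_J\le4q_h+4\alpha^2L^2Hv .
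$$

Since $4\kappa c^2\le\gamma/2$, Lemma B.1 yields $\mathbb E_k[s_{k+1}^2]\le(1-\gamma/2)s_k^2+4\omega\bar q_k$.

By smoothness and $-2\langle a,b\rangle\le\|a-b\|^2-\|b\|^2$,

$$
\mathbb E_kF(\bar x_{h+1})\le\mathbb E_kF(\bar x_h)-\frac\alpha4q_h+\frac{\alpha L^2}2V_h+\frac{L\alpha^2v}{2M}.
$$

Sum over $h$ and use $\alpha^2L^2H+\alpha L/(2M)\le c/\omega$ to obtain

$$
\mathbb E_kF(x_{k+1})\le F(x_k)-\frac{\alpha H}4\bar q_k+\frac{\alpha H\kappa c}\omega s_k^2 .
$$

As $\kappa c\le\gamma/64$, the function $\Psi_k=F(x_k)-F^\star+\alpha Hs_k^2/(32\omega)$ satisfies $\mathbb E_k\Psi_{k+1}\le\Psi_k-\alpha H\bar q_k/8$. Summing over $k$ proves the theorem. ∎

### B.4 Proof of Theorem 4

Noise will push the workers out of a cone in orthogonal directions. Their gradients then share a component along the axis of the cone, and this component makes the test pass. Averaging returns them to the vicinity of the axis, so the same happens in the next round.

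**Parameters.** Take $C=10^8$. The hypothesis implies $\omega=M\eta^2\ge C$. Define

$$
a=10^5L\alpha^\star,\qquad\mu=\frac a\alpha,\qquad n=\min\left\{J,\left\lfloor\frac1{250a}\right\rfloor\right\},\qquad R=\sqrt n .
$$

Then $a\le10^{-3}\alpha L\le10^{-3}$, so $3\mu\le L$ and $n\ge1$. Moreover,

$$
an\le\frac1{250},\qquad anM\ge a^2n\omega\ge200. \tag{B.6}
$$

For the last inequality, note that either $n=J\ge H/2$, and then $a^2n\omega\ge10^{10}/2$, or $n\ge1/(500a)$, and then $a^2n\omega\ge a\omega/500\ge200$.

**The objective.** Write $x=(u,y,w)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$ and $r=\|y\|$. With the cone $\mathcal C=\{(u,y):\|y\|\le u\}$, let

$$
F(x)=\frac\mu2\|x\|^2+\mu\operatorname{dist}((u,y),\mathcal C)^2 .
$$

The squared distance to a closed convex set is convex and 2-smooth. Hence $F$ is $\mu$-strongly convex and $3\mu$-smooth, with $x^\star=0$. For $u\ge0$, the squared distance equals $(r-u)_+^2/2$, and

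$$
\alpha\nabla F(x)=a\big(u-(r-u)_+,\ \ell y,\ w\big),\qquad\ell=1+(1-u/r)_+\in[1,2], \tag{B.7}
$$

with $\ell=1$ if $r=0$. We start at $x_0=(M^{-1/2},0,0)$.

**The ideal run.** A sample is a uniformly random index $i\le N$ together with a uniformly random sign. Choose $N\ge(KM(H+1)b_0)^2/\delta$. With probability at least $1-\delta$, no index is repeated during $K$ rounds with batch size $b_0$.

For every sample sequence without repetition, define an *ideal run* with constant batch size $b_0$ as follows. Call step $h$ *quiet* if $h<J-n$, and *active* otherwise. Put $\sigma'=\sqrt{b_0}/\alpha$. A sample contributes the noise $\pm\sigma'e_i^w$ at a quiet step and $\pm\sigma'e_i^y$ at an active step, where $e_i^w$ and $e_i^y$ are the coordinate vectors of the two blocks.

Thus $\alpha$ times each batch noise is a unit vector supported on coordinates not used before. By (B.7), $u_h\ge0$ and $r_h$ are the same for all workers and obey

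$$
u_{h+1}=(1-a)u_h+a(r_h-u_h)_+,\qquad r_{h+1}^2=(1-a\ell_h)^2r_h^2+\mathbf 1_{h\text{ active}}. \tag{B.8}
$$

**The losses.** We now realize all ideal runs with one family of losses $F\pm\psi_i$. If $H\le\omega/C^2$, then $aH\le10^{-3}$, so $n=J$ and no step is quiet. In this case, take $\psi_i(x)=\sigma'y_i$.

In general, the point $x^m_{k,h}$ of an ideal run has exactly $b_0(kMH+h)$ nonzero coordinates in $(y,w)$. As $0\le h\le H<MH$, this number determines $h$. Consequently, over all ideal runs, the points queried at quiet steps and those queried at active steps form two disjoint finite sets $P$ and $P'$.

Choose a smooth function $\chi:[0,\infty)\to[0,1]$ that equals 1 near zero, vanishes beyond a third of the smallest distance between points of $P\cup P'$, and satisfies $|t\chi'(t)|\le1/10$. Such a function exists because $1/t$ is not integrable at zero. Put

$$
\psi_i(x)=\sigma'y_i+\sigma'\sum_{p\in P}\chi(\|x-p\|)\langle e_i^w-e_i^y,x-p\rangle .
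$$

Then $\nabla\psi_i=\sigma'e_i^w$ on $P$ and $\nabla\psi_i=\sigma'e_i^y$ on $P'$. At every point, $\nabla\psi_i/\sigma'$ lies within $\sqrt2/10$ of a convex combination of $e_i^y$ and $e_i^w$, so its norm lies in $[0.5,1.15]$. Assumption 3 therefore holds with $\sigma=\sigma'/2$ and $\kappa=6$.

**An invariant region.** We claim that every round of an ideal run starts with

$$
0\le u\le0.4R,\qquad r\le0.1R. \tag{B.9}
$$

This holds at $x_0$. Suppose that it holds at the start of some round. By (B.8), the quiet steps preserve (B.9) and leave all workers with the same vector $y$.

Re-index the remaining iterates of the round by $j=0,\dots,n'$, where $n'=H-J+n\in\{n,n+1\}$. Then $an'\le0.008$, and the test takes place at $j=n$. By (B.8), $r_j^2\le0.01R^2+j$. For $j<n'$, it follows that $r_j\le1.01R$, and by induction that $u_j\le1.01R$. Each step thus changes $u$ by at most $1.01aR$, so

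$$
|u_j-u_0|\le0.01R\qquad(0\le j\le n'). \tag{B.10}
$$

If $u_0\le0.39R$, this gives $u_{n'}\le0.4R$. Otherwise, $u_j\ge0.38R$ for all $j$. Since $(r-u)_+\le r^2/(4u)$ and the average of $r_j^2$ over $j<n'$ is at most $0.51R^2$,

$$
u_{n'}-u_0\le an'\left(\frac{0.51}{1.52}-0.38\right)R<0 .
$$

In both cases, $u_{n'}\le0.4R$.

Next, write $y_j^m=\pi_jy_0+p_j^m$. Here $0<\pi_j\le(1-a)^j$ is common to the workers, and $p_j^m$ collects the noise of worker $m$. The vectors $y_0,p_j^1,\dots,p_j^M$ have disjoint supports, and $\|p_j^m\|^2\le j$. Using $(1-a)^{2n'}\le1-an'$ and (B.6),

$$
\|\bar y_{n'}\|^2\le(1-an')\frac n{100}+\frac{n'}M\le\frac n{100}.
$$

This proves (B.9) for the next round.

**The test passes.** By (B.8) and (B.6), $r_n^2\ge(1-2a)^{2n}n\ge0.984n$, so $r_n\ge0.99R$. By (B.10), $u_n\le0.41R$. The first coordinate of every $\alpha g_k^m$ is therefore $a(2u_n-r_n)\le-0.17aR$. Hence

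$$
\alpha^2M\eta^2\|\bar g_k\|^2\ge\frac{\omega a^2n}{50}\ge4 .
$$

On the other hand, $\alpha g_k^m$ is a vector common to all workers plus three orthogonal parts:

- the vector $a\ell_np_n^m$, of squared norm at most $4a^2n$;
- the contribution of this round's quiet steps, of squared norm at most $a^2\sum_{i\ge0}(1-a)^{2i}\le a$;
- the noise of the tested batch, of norm 1.

The parts belonging to different workers have disjoint supports. For pairwise orthogonal vectors, $S^2$ equals the mean squared norm, so

$$
\alpha^2S(g_k)^2\le1+4a^2n+a\le2 .
$$

Thus $T_k\le1/2$. By induction on $k$, whenever no index is repeated, the algorithm keeps the batch size $b_0$ and coincides with the ideal run.

**Conclusion.** For $h\ge1$, the latest batch noise gives $\|x^m_{k,h}\|\ge1$. For $k\ge1$, the last update noises of the $M$ workers give $\|x_k\|\ge M^{-1/2}=\|x_0\|$. None of $\mu$, $\sigma$ and $\|x_0\|$ depends on $K$ or $\delta$. ∎

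### B.5 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The claimed order equals $D^2/(\alpha^\star H\varepsilon)$. Theorem 2 with $\alpha=c\alpha^\star$ gives the upper bound.

For the lower bound, first let $C\alpha^\star\le\alpha\le1/L$. Take the problem of Theorem 4 with $\delta=1/2$, and replace each loss $f(x)$ by $t^2f(x/t)$. This multiplies the iterates and $\sigma$ by $t$, and leaves $L$, $\mu$, $\kappa$ and $T_k$ unchanged. Since $\sigma'\le\sqrt{b_0}/(C\alpha^\star)$, a single $t>0$ places the problem in the class for all these $\alpha$. As $\mu\ge aL$, the expected error is at least $aLt^2/(4M)$, whatever $K$ is. These learning rates therefore fail for small $\varepsilon$.

Now let $\alpha<C\alpha^\star$. Take $F(u,y)$ to be the $L$-smooth Huber function of $u\in\mathbb R$ with maximal slope $\nu=8\varepsilon/D$. Add noise $\pm\sigma$ in the coordinate $y\in\mathbb R$, and start at $u=D$. If $\alpha HK\nu\le D/2$, then all iterates have $u\ge D/2$. Their error is at least $\nu D/2-\nu^2/(2L)$, which exceeds $\varepsilon$ when $\varepsilon$ is small. Hence $K\ge D^2/(16C\alpha^\star H\varepsilon)$. ∎

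*Proof of Proposition 1.* We use Theorem 3.5 of Pinelis (1994): if $d_1,\dots,d_n$ are martingale differences in $\mathbb R^d$ with $\|d_i\|\le G$, then

$$
\mathbb P\Big(\max_{j\le n}\Big\|\sum_{i\le j}d_i\Big\|\ge z\Big)\le2e^{-z^2/(2nG^2)} .
$$

Fix a round, let $\zeta_h^m$ be its batch noises, and put $t^2=2G^2\log(6KM/\delta)/b_k$. By a union bound over $2M+1$ events, with conditional probability at least $1-\delta/K$,

$$
\|\zeta_J^m\|\le t,\qquad\|\bar\zeta_J\|\le\frac t{\sqrt M},\qquad\max_{j\le J}\Big\|\sum_{h<j}\zeta_h^m\Big\|\le\sqrt H\,t\qquad\text{for all }m .
$$

Suppose that these bounds hold and that $g:=\|\nabla F(x_k)\|$ satisfies $b_kg^2\ge\Lambda$, which means $t\le\sqrt\omega\,g/4$. The largest displacement $\Delta=\max_{m,\,h\le J}\|x^m_{k,h}-x_k\|$ obeys

$$
\Delta\le\alpha H(g+L\Delta)+\alpha\sqrt H\,t .
$$

Since $\alpha LH\le c$ and $\alpha L\sqrt{H\omega}\le c$, we get $L\Delta\le g/100$. It follows that

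$$
\|\bar g_k\|\ge g-L\Delta-\frac t{\sqrt M}\ge0.74g,\qquad S(g_k)\le\sqrt2\,(L\Delta+t)\le0.37\sqrt\omega\,g .
$$

As $\omega=M\eta^2$, the test passes. A union bound over the rounds proves the first claim. While $\|\nabla F(x_k)\|\ge\varepsilon$, the batch can then grow only if $b_k<\Lambda/\varepsilon^2$, and under the capped rule it at most doubles. This proves the second claim. ∎
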